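# Over-Relaxed Blurring Mean-Shift Gaussianises a Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

The explicit update of generalised Gaussian blurring mean-shift has a step size $\eta$, and it shrinks a Gaussian cluster to a point when $0<\eta\le2$. We ask what it does to a cluster of arbitrary shape when $\eta$ passes 2. We show that it makes the cluster Gaussian. As $\eta\downarrow2$, the cumulants of a large sample are driven to their Gaussian values one order at a time, the $k$th after about $(\eta-2)^{1-k}$ iterations. This holds in every dimension, although the iteration has no noise and is given no target distribution. On the line we also find the final state for every sample size $N$. The rescaled iterates forget the data and approach the nodes of the optimal equal-weight quadrature rule for the Gaussian, so one cluster breaks into at most $4\log_2N+3$ groups whose positions and sizes depend only on $N$.

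---

Gaussian blurring mean-shift (GBMS) clusters a dataset $X$, consisting of $N$ points of $\mathbb R^D$ stored as rows, by repeatedly replacing it with $PX$. Here $P$ is the row-stochastic matrix with entries $p_{nm}\propto\exp(-|x_n-x_m|^2/2\sigma^2)$, rebuilt after every iteration. Carreira-Perpiñán [7] generalised the update to $\phi(P)X$. The fastest family in his experiments was explicit-$\eta$:

$$X^{(\tau+1)}=\big((1-\eta)I+\eta P\big)X^{(\tau)}.\tag{1}$$

He obtained its convergent range $\eta\in(0,2]$ by solving (1) for a Gaussian cluster. In that analysis the Gaussian shape is a modelling assumption.

This paper is about what lies just outside that range. For $\eta>2$ a cluster can neither collapse nor simply explode, so it has unlimited time to change shape. Which shape does it choose? The answer is that the Gaussian, assumed in [7], is now produced by the algorithm.

We first rewrite the update in terms of cumulants (section 1). We then describe its behaviour in any dimension (section 2), identify its final state on the line (section 3), and compare with earlier work (section 4). Formal statements and proofs are in the appendix.

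## 1. The explicit update beyond its convergent range

By [7], the update (1) multiplies a centred Gaussian of variance $s^2$ by $1-\eta+\eta s^2/(s^2+\sigma^2)$. For $\eta>2$ put

$$r=1-2/\eta\in(0,1).$$

The multiplier equals $-1$ when $s^2=r\sigma^2/(1-r)$, so this Gaussian is reflected about its mean at each iteration. This suggests removing the mean, the reflection and the scale from an arbitrary dataset:

$$z_n^{(\tau)}=(-1)^\tau\,\frac{x_n^{(\tau)}-\bar x^{(\tau)}}{\sigma\sqrt r}.\tag{2}$$

Write $\langle f\rangle=\frac1N\sum_nf(z_n)$, and let $\nabla f(Z)$ be the matrix with rows $\nabla f(z_n)$. Expand

$$\Lambda(\xi)=\log\big\langle e^{\xi\cdot z-r|z|^2/2}\big\rangle=\Lambda(0)+\tfrac12|\xi|^2+\sum_{j\ge1}E_j(\xi),$$

where $E_j$ is homogeneous of degree $j$. At $r=0$, the polynomial $E_j$ measures how far the $j$th cumulants of $Z$ are from those of $\mathcal N(0,I)$. The $n$th row of $PZ$ is $\nabla\Lambda(rz_n)$, and $\eta-1-\eta r=1$. Hence, for bounded $Z$ and small $r$, the update is exactly

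$$Z\;\mapsto\;Z-\eta\,\mathcal C\sum_{j\ge2}r^{j-1}\nabla E_j(Z),\tag{3}$$

where $\mathcal C$ subtracts the mean row.

So each non-Gaussian cumulant moves the points, and each does so $r$ times more weakly than the one before. This does not yet show that the cumulants get corrected. The gradients in (3) can become linearly dependent, for instance if the points gather on an algebraic surface, and the motion may then stall. Controlling this is the main part of the analysis.

## 2. Analysis of Gaussianisation and its time scales

Consider one cluster, by which we mean a dataset that is narrow compared with $\sigma$. Let it be a sample from any bounded density with compact support, and fix an order $K$. With probability exponentially close to 1 in $N$, the following holds as $\eta\downarrow2$ (theorem A.1).

- For each $k\le K$, all moments of $Z^{(\tau)}$ of order at most $k$ converge to those of $\mathcal N(0,I)$ throughout the range $r^{-(k-1)}\ll\tau\ll r^{-K}$.
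- The moments of order at most 4 remain Gaussian, up to $o(1)$, at all later iterations.

The order $K$ is arbitrary and the Gaussian is determined by its moments. The rescaled cluster therefore comes as close to $\mathcal N(0,I)$ as we wish, if $N$ is large and then $\eta$ is close enough to 2. Table 1 lists the stages.

| Iterations | Effect on the cluster |
|---|---|
| $\tau\sim r^{-1}$ | the covariance becomes $r\sigma^2I$ |
| $\tau\sim r^{-2}$ | the skewness is removed |
| $\tau\sim r^{-3}$ | the excess kurtosis is removed |
| $\tau\sim r^{-(k-1)}$ | the $k$th cumulants are removed |
| $\tau\to\infty$, $D=1$ | the points gather at optimal quadrature nodes |

Table 1. Stages of explicit-$\eta$ as $r=1-2/\eta\to0$.

The change at $\eta=2$ is abrupt. At $\eta=2$ itself the shape freezes: up to a linear map, the cluster converges to a slightly distorted copy of the original data (proof of lemma A.3).

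The reason that no stage stalls is as follows. Stage $k$ is a gradient flow that corrects the $k$th moments while holding the lower ones fixed. Because those lower moments are Gaussian, the flow expands volume on average over the data points. It therefore cannot press a large sample onto a surface. The flow depends on the sample and may throw a few points very far, so we must discount those points and then argue uniformly over all possible flows.

## 3. Relation with equal-weight quadrature

A dataset of fixed size cannot match all Gaussian moments, so the stages must end. For $D=1$ we can say where. Let $K_N$ be the largest $k$ for which some $N$ real numbers, repetitions allowed, have the same first $k$ moments as $\mathcal N(0,1)$. Among such datasets, let $Z^*$ minimise the error in moment $K_N+1$. Its entries are the nodes of the optimal Chebyshev-type (equal-weight) quadrature rule for the Gaussian. Theorem A.2 gives the following.

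- For *every* cluster of $N$ distinct points,
$$\lim_{\eta\downarrow2}\ \limsup_{\tau\to\infty}\ \big\|\operatorname{sort}Z^{(\tau)}-Z^*\big\|=0.\tag{4}$$
No randomness or genericity is needed.
- $Z^*$ has at most $K_N\le4\log_2N+3$ distinct entries.

For $3\le N\le6$, the limit has one point at each of $\pm\sqrt{N/2}$ and all the others at 0. In particular, six distinct points are turned into the three-node Gauss–Hermite rule, with its weights $\frac16,\frac46,\frac16$. Theorem A.1 implies $K_N\to\infty$, so $Z^*$ tends to the Gaussian as $N$ grows. Thus an over-relaxed run eventually shows tight groups inside a cluster, but their positions and sizes say nothing about the data.

## 4. Related work

The GBMS update goes back to Fukunaga and Hostetler [13]. Its convergence was studied by Cheng [9], Carreira-Perpiñán [6], Chen [8], and Yamasaki and Tanaka [26], and the step size comes from [7]. These works concern updates under which clusters collapse. We know of no analysis of (1) for $\eta>2$. Gradient descent beyond its stability limit is known to combine a period-two oscillation with a slow drift [10]. Our case is very degenerate, because all $(N-1)D$ modes of a collapsed cluster lose stability together.

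The increment in (3) is, up to centring, a difference of the scores of two Gaussian-smoothed distributions. It is thus related to the particle method of Degond and Mustieles [11], and is a step of the score-difference flow [25], or of Gaussian drifting [12], towards a Gaussian target. Here that target arises from the step size. Balasubramanian [3], extending the entropy method of [4], bounds the finite-particle residual of such flows for general targets. Those bounds are time-averaged and assume regularity along the trajectory. In our special regime we prove the required nondegeneracy and control individual iterates.

Liu and Wang [22] showed that fixed points of Stein variational gradient descent with a polynomial kernel match Gaussian moments, subject to a rank condition. We prove that our dynamics reaches moment-matching configurations and preserves the corresponding rank. Our identity (8) uses the same mechanism as the entropy decrease of that method [21].

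Classical quadrature rules are known to arise as flat limits of *minimisers* of kernel errors [23, 17]. Optimal Chebyshev-type rules and their repeated nodes were studied in [15, 1], and their low degree for the Gaussian weight in [14]. The extrema of one power sum, given the lower ones, were described by Arnold [2], Givental [16] and Kostov [19]. The static properties of $Z^*$ belong to that literature. What is new in section 3 is the convergence (4).

Three tools are borrowed: Tikhonov's separation of time scales [24], Kurdyka's way of bounding the length of gradient curves [20], and the Kolmogorov–Tikhomirov count of analytic functions [18].

## 5. Conclusion

Just beyond its convergent range, explicit blurring mean-shift obeys a deterministic central limit theorem, with one time scale per cumulant. On the line it solves an optimal quadrature problem from every starting cluster of distinct points.

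These results concern one cluster and the limit $\eta\downarrow2$ at fixed $N$, and they give no rate for that limit. We have not shown that the orbit becomes exactly periodic for a fixed $\eta$. For $D\ge2$, we control moments of order five and higher only up to time $r^{-K}$, for any fixed $K$. The final state in higher dimensions remains open.

## A. Statements and proofs

Let $h_\alpha$ be the orthonormal Hermite polynomials for $\mathcal N(0,I)$. Let $\mathcal P_k$ be the span of those with $1\le|\alpha|\le k$, and let $|p|$ be the Euclidean norm of the coefficients. Put

$$a_k(Z)=(\langle h_\alpha\rangle)_{|\alpha|=k},\qquad M_k=\{Z:a_1(Z)=\dots=a_k(Z)=0\}.$$

Thus $M_k$ consists of the datasets with Gaussian moments up to order $k$. It is compact for $k\ge2$.

**Theorem A.1.** *Let $q$ be a bounded probability density on $\mathbb R^D$ with compact support. There are $\sigma_0,c>0$ such that, for $\sigma\ge\sigma_0$, $K\ge3$ and $N\ge N_0(q,K)$, a sample of $N$ independent points from $q$ has the following property with probability at least $1-e^{-cN}$. Let $2\le k\le K$, and let $\tau=\tau(r)$ satisfy $r^{k-1}\tau\to\infty$ and $r^K\tau\to0$ as $r\to0$. Then $\operatorname{dist}(Z^{(\tau)},M_k)\to0$. For $k\le4$ the condition $r^K\tau\to0$ can be dropped.*

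**Theorem A.2.** *Let $D=1$ and $N\ge2$. There is a unique sorted $Z^*\in M_{K_N}$ minimising $|a_{K_N+1}|$, and it has at most $K_N\le4\log_2N+3$ distinct entries. There is an absolute constant $c>0$ such that (4) holds for every dataset of $N$ distinct points lying within $c\sigma$ of their mean.*

We give $\mathbb R^{N\times D}$ the inner product $\frac1N\sum_nu_n\cdot v_n$, so the gradient of $Z\mapsto\langle p\rangle$ is $\nabla p(Z)$. Call $Z$ *$k$-regular* if $p\mapsto\nabla p(Z)$ is injective on $\mathcal P_k$. The $(k-1)$-regular points of $M_{k-1}$ form a manifold with normal space $\nabla\mathcal P_{k-1}(Z)$. The *stage-$k$ flow* is gradient descent for $\frac12|a_k|^2$ on this manifold:

$$\dot Z=-\nabla p(Z),\qquad p\in\sum_{|\alpha|=k}\langle h_\alpha\rangle h_\alpha+\mathcal P_{k-1},\qquad\nabla p(Z)\perp\nabla\mathcal P_{k-1}(Z).\tag{5}$$

We use four standard facts of semialgebraic geometry [5]:

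- A discrete semialgebraic set is finite.
- A smooth semialgebraic function on a semialgebraic manifold has finitely many critical values.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic curve is piecewise $C^1$ and has finite length.

### A.1. From the iteration to the stage flows

Here $N$ is fixed and limits are taken as $r\to0$, possibly along a sequence.

**Lemma A.3 (initial collapse).** *There is $c_D>0$ with the following property. Let $X$ have nonsingular covariance $S_0$, put $w_n=S_0^{-1/2}(x_n-\bar x)$, and suppose $\rho\ge\max_n|w_n|$ and $\rho^2\|S_0\|\le c_D\sigma^2$. Then there is a holomorphic map $\psi$ on the complex ball $|w|<2\rho$, real at real points, with $|\psi|\le3\rho$ and $\|\nabla\psi-I\|\le1/(4\sqrt D)$, such that:*

1. *The points $\psi(w_n)$ are centred and have covariance between $I/2$ and $2I$. Call their whitening $Z_2\in M_2$.*
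2. *If $r\tau\to\infty$ and $r^2\tau\to0$, then $Z^{(\tau)}O_r\to Z_2$ for suitable orthogonal matrices $O_r$.*

*Proof.* Take $\sigma=1$ and $2r\le\|S_0\|$. Let $y_n=(-1)^\tau(x_n^{(\tau)}-\bar x^{(\tau)})$, which also makes sense at $r=0$. Let $S_\tau$ be the covariance of these points and $s_\tau=\|S_\tau\|$. Use coordinates $y=B_\tau w$, where

$$B_0=S_0^{1/2},\qquad B_{\tau+1}=\big(I+\eta(rI-S_\tau)\big)B_\tau.$$

Let $H$ be the covariance of the current points $w_j$ in these coordinates, and let $G=B_\tau^TB_\tau$. One iteration moves every point by a map $w\mapsto w+g_\tau(w)$, where $g_\tau$ has mean zero over the points and

$$\nabla g_\tau(w)=-\eta\big(I+\eta(rI-HG)\big)^{-1}\big(H(w)-H\big)G.$$

Here $H(w)$ is the covariance of the $w_j$ under weights proportional to $\exp(w^TGw_j-\frac12w_j^TGw_j)$.

Let $\psi_\tau$ be the composition of the first $\tau$ maps. Assume inductively that $s_\tau\le s_0$ and that $\|\nabla\psi_\tau-I\|\le1/(4\sqrt D)$ on the ball. Since $\psi_\tau-\mathrm{id}$ has mean zero over the data, we get $|\psi_\tau|\le3\rho$, $I/2\le H\le2I$ and $\|G\|\le2s_\tau$. For complex $|w|\le3\rho$ the weights are then $\frac1N(1+O(\rho^2s_\tau))$, so

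$$\|\nabla g_\tau\|=O(\rho^2s_\tau^2),$$

with constants depending only on $D$. Hence $H$ changes by a factor $1+O(\rho^2s_\tau^2)$ in the positive semidefinite order. Each ordered eigenvalue $\lambda$ of $S_\tau$ is therefore updated to

$$\lambda\big(1+\eta(r-\lambda)\big)^2\big(1+O(\rho^2s_\tau^2)\big).\tag{6}$$

For small $c_D$, this gives $s_{\tau+1}\le s_\tau(1-s_\tau)$ if $s_\tau\ge2r$, and $s_{\tau+1}\le2r$ otherwise. So $s_\tau\le\max\{2r,(\tau+1/s_0)^{-1}\}$, and

$$\sum_{i\le\tau}\rho^2s_i^2\le2c_D+4\rho^2r^2(\tau+1).$$

This closes the induction while $r^2\tau=o(1)$.

The part of this sum beyond a fixed index $i_0$ is $O(\rho^2/i_0)+o(1)$, and the first $i_0$ maps depend continuously on $r$. Hence at $r=0$ the maps $\psi_\tau$ converge uniformly to some $\psi$. They also converge to this $\psi$ whenever $r\to0$, $\tau\to\infty$ and $r^2\tau\to0$.

By (6), the condition number of $S_\tau$ stays bounded. The first iteration with $s_\tau\le2r$ has $\tau=O(1/r)$ and $s_\tau\ge r$. From then on each $\ell=\lambda/r$ starts in a fixed compact subset of $(0,2]$ and obeys $\ell\mapsto\ell(1+2\eta r(1-\ell)+O(r^2))$. So $S_\tau/r\to I$ when $r\tau\to\infty$. Finally, $Z^{(\tau)}$ is a linear image of the points $\psi_\tau(w_n)$ with covariance $S_\tau/r$, which gives the second claim. □

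The update commutes with orthogonal maps, and these preserve each $M_k$. We therefore omit $O_r$ from now on.

**Lemma A.4 (tracking).** *Let $k\ge2$, and let $Z(t)$, $0\le t\le T$, solve (5). If centred orbits of (3) satisfy $Z^{(0)}\to Z(0)$, then $\|Z^{(\tau)}-Z(\eta r^{k-1}\tau)\|\to0$ uniformly for $\eta r^{k-1}\tau\le T$.*

*Proof.* Work in a compact neighbourhood of the trajectory consisting of $(k-1)$-regular points. For $j<k$, let $Q_j(Z)$ be the orthogonal projector onto $\nabla\mathcal P_j(Z)\ominus\nabla\mathcal P_{j-1}(Z)$, and put $Q=\sum_{j<k}Q_j$. Note that $\mathcal C=I-Q_1$. Let $A_j$ be the injective linear map with columns $Q_j\nabla h_\alpha(Z)$, $|\alpha|=j$.

Write $E_j=\sum_{|\alpha|=j}e_\alpha\xi^\alpha/\sqrt{\alpha!}$ and $e_j=(e_\alpha)_{|\alpha|=j}$. Then $Q_j\nabla E_j(Z)=A_je_j$. The generating function $e^{\xi\cdot z-|\xi|^2/2}=\sum_\alpha h_\alpha(z)\xi^\alpha/\sqrt{\alpha!}$ shows that, at $r=0$, the difference $e_j-a_j$ is a polynomial in $a_1,\dots,a_{j-1}$ with no constant term.

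Let $V=O(r)$ be the increment in (3). Then $Q_1V=0$. For $2\le j<k$ we have $Q_jV=-\eta r^{j-1}A_jb_j$, where

$$b_j(Z,r)=e_j+(A_j^*A_j)^{-1}A_j^*\sum_{l>j}r^{l-j}\nabla E_l(Z).$$

This function is smooth and equals $e_j$ at $r=0$. Taylor's theorem gives

$$b_j(Z+V,r)=(I-\eta r^{j-1}A_j^*A_j)\,b_j+O\Big(\sum_{i<j}\|Q_iV\|+r\|V\|\Big).$$

The first term has norm at most $|b_j|-c\|Q_jV\|$. Choose positive weights $\omega_j$, from $j=k-1$ downwards, large enough to absorb the sums over $i<j$. Then $L=\sum_j\omega_j|b_j|$ satisfies

$$L(Z+V)\le L(Z)-\|QV\|+Cr\|V\|.$$

The remaining component of the increment is $(I-Q)V=-\eta r^{k-1}(F(Z)+O(r))$, where $F=(I-Q)\nabla E_k(Z)|_{r=0}$. The field $F$ is smooth, and on $M_{k-1}$ it equals the $\nabla p(Z)$ of (5). For small $r$ we conclude that

$$L(Z+V)\le L(Z)-\tfrac12\|QV\|+Cr^k.\tag{7}$$

Initially $L=o(1)$. Summing (7) over $O(r^{1-k})$ iterations gives $\sum\|QV\|=o(1)$. So the orbit is Euler's method for $\dot Z=-F(Z)$, with step $\eta r^{k-1}$ and perturbations of total size $o(1)$. Gronwall's inequality gives the claim, and shows that the orbit stays in the neighbourhood. □

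Say that the iterates *reach* $Z$ if $Z^{(\tau)}\to Z$ for some choice of $\tau(r)$. Suppose they reach $Z_{k-1}$ and the stage-$k$ flow from $Z_{k-1}$ tends to $Z_k$. By lemma A.4 and a diagonal argument, they follow that trajectory within $o(1)$ and reach $Z_k$. The number of iterations this takes, multiplied by $r^{k-1}$, can be kept below any given function tending to infinity.

**Lemma A.5 (trapping).** *Let $\mathcal K\subset M_1$ be compact and nonempty, and let $j\ge2$. Suppose that every $W\in M_1\setminus\mathcal K$ close enough to $\mathcal K$ satisfies:*

1. *The vector $(|a_2|,\dots,|a_j|)$ is lexicographically larger at $W$ than at every point of $\mathcal K$.*
2. *If $k$ is the first index with $a_k(W)\ne0$, then $W$ is $(k-1)$-regular and is not a rest point of the stage-$k$ flow.*

*Then, for centred orbits of (3), $\operatorname{dist}(Z^{(0)},\mathcal K)\to0$ implies $\sup_\tau\operatorname{dist}(Z^{(\tau)},\mathcal K)\to0$.*

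*Proof.* Otherwise, for some small $\varepsilon$ and a sequence $r\to0$, the orbits leave the $\varepsilon$-neighbourhood of $\mathcal K$. Stop each at its first exit, and let $\Gamma$ be a Hausdorff limit of the stopped orbits. The steps are $O(r)$, so $\Gamma$ lies in the closed neighbourhood and meets its boundary.

Let $W$ be a lexicographic maximiser on $\Gamma$. Then $W\notin\mathcal K$. With $k$ as in condition 2, we have $\Gamma\subset M_{k-1}$, and $W$ maximises $|a_k|$ on $\Gamma$.

Take a closed ball $\mathcal B$ about $W$ that misses $\mathcal K$, consists of $(k-1)$-regular points, and contains no rest point of the stage-$k$ flow. Choose iterates tending to $W$ and trace each back to its last entry into $\mathcal B$. A subsequence of these entry points tends to some $W'\in\Gamma\cap\partial\mathcal B$. The stage-$k$ flow from $W'$ leaves $\mathcal B$ in finite time, so by lemma A.4 it passes through $W$. Then $|a_k(W')|>|a_k(W)|$, a contradiction. □

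### A.2. Proof of theorem A.1

We show that, with the stated probability, the flows of stages $3,\dots,K$, run one after another from $Z_2$, converge to $K$-regular points $Z_k\in M_k$. This statement does not involve $r$. Until the last step, $o(1)$ refers to $N\to\infty$ and constants do not depend on $N$.

**The initial map.** Let $q$ be supported in $[-b,b]^D$. Outside an event of exponentially small probability, the sample covariance lies between half and twice that of $q$. Choose $\rho=\rho(q)$ so that $|S_0^{-1/2}(x-\bar x)|\le\rho$ on the complex polydisc of radius $2b$. Then choose $\sigma_0$ so that lemma A.3 applies.

The rows of $Z_2$ are then $\psi_0(x_n)$ for some $\psi_0\in\mathcal F_0$. Here $\mathcal F_0$ is the class of maps that are holomorphic and bounded by $C_0$ on the polydisc, and are real and injective on $[-b,b]^D$ with Jacobian determinant at least $1/C_0$ there. The constant $C_0\ge1$ depends only on $q$.

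**Thin sets.** Fix $v\in(0,1)$ with

$$\tfrac12\log(1/v)>2+\log(1+2\|q\|_\infty)+\tfrac D2\log(2\pi e)+\log C_0.$$

The critical set of a nonconstant polynomial has measure zero, and the unit sphere of $\mathcal P_K$ is compact. So there are $\theta>0$ and finitely many open sets $U_i$, each of volume at most $v$, such that for every unit $f\in\mathcal P_K$ the $\theta$-neighbourhood of

$$T_f=\{z:|z|\le2\sqrt D,\ |\nabla f(z)|\le\theta\}$$

lies in some $U_i$.

Let $\kappa(Z)$ be the minimum of $\|\nabla f(Z)\|$ over unit $f\in\mathcal P_K$. Follow the successive flows from $Z_2$, including their limit points, and stop if $\kappa\le\theta/2$. We will show that this stop does not occur.

**Length of the path.** Before the stop, $|p|\le C\|\dot Z\|$ in (5). The identity $(z\cdot\nabla-\Delta)h_\alpha=|\alpha|h_\alpha$ gives $\langle z\cdot\nabla p-\Delta p\rangle=k|a_k|^2$ on $M_{k-1}$. Also $\langle z\cdot\nabla p\rangle=0$, because $Z\in\nabla\mathcal P_2(Z)$ and $k\ge3$. Therefore

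$$-\langle\Delta p\rangle=k|a_k|^2\ge0.\tag{8}$$

Since $\Delta p$ has degree at most $k-2$, its average equals its Gaussian mean, which is $O(|p|)$. Together with $|a_k|\le|p|$, this yields

$$|a_k|(1+|a_k|)\le C|p|.\tag{9}$$

Now $\frac d{dt}\frac12|a_k|^2=-\|\dot Z\|^2$, so (9) gives $\frac d{dt}\log(1+|a_k|)\le-c\|\dot Z\|$. On $M_2$ we have $|z_n|^2\le ND$, hence $|a_k|\le CN^{k/2}$. Over the whole path, then,

$$\int\big(\|\dot Z\|+|p|\big)\,dt\le C\log N.\tag{10}$$

In particular, a stage that is not stopped exists for all time and converges. Its limit lies in $M_k$, since $|a_k|\le|p|$ is integrable.

**Points that travel far.** Put $R=(\log N)^{K+2}$. Call a point *bad* if $|z_n|>R$ somewhere on the path, and *good* otherwise. By (10) and Minkowski's inequality, $\frac1N\sum_n\sup_t|z_n|^2\le C\log^2N$. So the fraction $\beta$ of bad points satisfies $\beta^{1/K}\le C(\log N)^{-2}$.

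During stage $k$,

$$|\Delta p(z)|\le C|p|(1+|z|)^{k-3}+C|a_k|(1+|z|)^{k-2}.$$

One of any two consecutive integers is even, and even powers of $|z|$ are polynomials. So on $M_{k-1}$,

$$\langle(1+|z|)^{k-2}\rangle\le C,\qquad\langle(1+|z|)^{k-1}\rangle\le C(1+|a_k|).$$

Hölder's inequality and (9) give $\frac1N\sum_{\rm bad}|\Delta p(z_n)|\le C|p|\beta^{1/K}$. Integrating, and using (8) and (10), we obtain

$$\frac1N\sum_{\rm good}\int-\Delta p_t(z_n(t))\,dt\ \ge\ -o(1).\tag{11}$$

Regard $-\nabla p_t$ as a given time-dependent vector field on $\mathbb R^D$. By Liouville's formula, the integral in (11) is the log-Jacobian of its flow at the $n$th point.

**Reduction to finitely many maps.** Let $\mathcal F$ be the class of holomorphic maps on the polydisc of radius $4R$ that are real at real points and satisfy $|\psi(z)-z|\le1$. Cut the path into $m=\lceil R^K\rceil$ pieces with equal values of $\int|p|\,dt$. On the polydisc of radius $5R$ we have $|\nabla p|\le C|p|R^{K-1}$. So by (10), for large $N$, the flow maps $\psi_1,\dots,\psi_m$ of the pieces lie in $\mathcal F$.

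By Cauchy's estimates, members of $\mathcal F$ have $\|\nabla\psi-I\|\le\frac12$ and uniformly bounded second derivatives on $[-2R,2R]^D$. In particular they are injective there.

The classes $\mathcal F_0$ and $\mathcal F$ have $\delta$-nets of logarithmic size $O(\log^{D+1}(1/\delta))$, in the $C^1$ norms on $[-b,b]^D$ and $[-2R,2R]^D$ respectively. To see this, expand $\psi-\mathrm{id}$ in the variable rescaled to the unit polydisc, truncate at degree $O(\log(1/\delta))$, and round the coefficients. We take nets made of members of the classes, with $\delta=2^{-m}$. The number of compositions $\Psi=\hat\psi_m\circ\dots\circ\hat\psi_0$ of net elements is $\exp O(m^{D+2})=e^{o(N)}$, and this family does not depend on the sample.

For each such $\Psi$, let $\Omega$ be the set of $x\in[-b,b]^D$ whose successive images all lie in $[-2R,2R]^D$. With $\gamma$ the standard Gaussian density, define for each $i$

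$$u(x)=1_\Omega(x)\,\big(\gamma+v^{-1}1_{U_i}\big)(\Psi(x))\,\det\nabla\Psi(x).$$

Since $\Psi$ is injective on $\Omega$, we have $\int u\le2$. Hence $\mathbb E\prod_n(1+u(x_n))\le(1+2\|q\|_\infty)^N$. By Markov's inequality and a union bound, with probability at least $1-e^{-N+o(N)}$ all these functions satisfy

$$\frac1N\sum_n\log(1+u(x_n))\le1+\log(1+2\|q\|_\infty).\tag{12}$$

**The stop does not occur.** Suppose the path stops at $Z$, so that $\|\nabla f(Z)\|\le\theta/2$ for some unit $f$. Since $\langle|z|^2\rangle=D$, Chebyshev's inequality puts at least half of the points in $T_f$.

Replace $\psi_0,\dots,\psi_m$ by their nearest net elements. The successive images of a good point move by $O(\delta(3/2)^m)$, and its log-Jacobian changes by $O(m\delta(3/2)^m)$. Both are $o(1)$. So every good $x_n$ lies in $\Omega$, and at least $(\frac12-\beta)N$ good points are mapped into one set $U_i$.

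For the corresponding $u$, keep the term $v^{-1}$ at those points and the term $\gamma$ at the other good points. By (11),

$$\frac1N\sum_{\rm good}\log u(x_n)\ge\big(\tfrac12-\beta\big)\log\frac1v-\frac D2\log(2\pi e)-\log C_0-o(1).$$

For large $N$ this contradicts (12), by the choice of $v$.

**Return to the iteration.** Fix a sample for which the path does not stop, and let $r\to0$. If $r^{k-1}\tau\to\infty$, then by lemmas A.3 and A.4 the iterates reach $Z_k$ before iteration $\tau$. They then follow the trajectories of stages $k+1,\dots,K$, which lie in $M_k$, and reach $Z_K$. This point is $K$-regular, so the stage-$(K+1)$ flow from it exists for a short time. By lemma A.4 the iterates stay within $o(1)$ of $Z_K$ for any further $o(r^{-K})$ iterations. This proves the first claim.

For $k\le4$, apply lemma A.5 with $\mathcal K=M_k$ and $j=k$. Condition 1 is immediate. If $f\in\mathcal P_{k-1}$ is nonzero, then $|\nabla f|^2$ has degree at most $2k-4\le k$, so on $M_k$ its average equals its positive Gaussian mean. Hence all points near $M_k$ are $(k-1)$-regular. For each $l\le k$, the function $|a_l|^2$ has finitely many critical values on the $(l-1)$-regular part of $M_{l-1}$. So there are no rest points at which it is small and nonzero, which gives condition 2. □

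### A.3. Proof of theorem A.2

**The bound on $K_N$.** If $Z\in M_{4j}$, then $\langle z^{4j}\rangle\le\max_nz_n^{2j}\,\langle z^{2j}\rangle\le N\langle z^{2j}\rangle^2$. Hence

$$N\ge\frac{(4j-1)!!}{((2j-1)!!)^2}\ge2^j,$$

and $K_N\le4\log_2N+3$.

**Degenerate points.** On the line, $Z$ is $k$-regular exactly when it has at least $k$ distinct entries. Let $\Sigma$ be the set of $Z$ that, for some $n$, have exactly $n$ distinct entries and lie in $M_n$. For a fixed pattern of equal entries, the first $n$ power sums have nonzero Jacobian with respect to the $n$ distinct values, by Vandermonde's determinant. So $\Sigma$ is finite. Every point of $M_{k-1}\setminus\Sigma$ is $k$-regular.

Call $Z$ *optimal* if, up to order, it is the unique lexicographic minimiser of $(|a_2|,\dots,|a_{K_N+1}|)$ on $M_1$. Such a point is $Z^*$, up to order. Since $\Sigma$ is finite, lemma A.5 applies to $\mathcal K=\{Z\}$. It therefore suffices to show that the iterates reach an optimal point with at most $K_N$ distinct entries. Uniqueness makes $Z^*$ symmetric about 0, so the omitted $O_r=\pm1$ does not matter.

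**Induction over the stages.** Apply lemma A.3 with $\rho=\max_n|w_n|$. Its hypothesis becomes $\max_n|x_n-\bar x|^2\le c_1\sigma^2$. The map $\psi$ is injective, so the iterates reach a point $Z_2\in M_2$ with distinct entries.

Suppose they reach $Z_{k-1}\in M_{k-1}$ with distinct entries, labelled in increasing order. If $k-1=N$, Newton's identities show that $Z_{k-1}$ is the only point of $M_N$ up to order. It is then optimal, and $N\le K_N$. So assume $k\le N$. If $a_k(Z_{k-1})=0$, put $Z_k=Z_{k-1}$ and continue.

Otherwise run the stage-$k$ flow on its maximal interval. All entries solve the same scalar equation $\dot z=-p_t'(z)$, so they stay distinct and ordered. The sign of $a_k$ does not change. The polynomial $-p_t'$ has degree $k-1$, and its leading coefficient has sign $\epsilon=-\operatorname{sign}a_k$.

**The trajectory has finite length.** Let $\chi(s)$ be the infimum of $\|\operatorname{grad}a_k\|$ over the points of $M_{k-1}$ with distinct entries and $a_k=s$, the gradient being taken along $M_{k-1}$. If $s\notin a_k(\Sigma)$, the whole compact level set in $M_{k-1}$ is $k$-regular, so $\chi(s)>0$.

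For such $s$, select semialgebraically one of these points, $Y(s)$, with $\|\operatorname{grad}a_k\|\le2\chi(s)$. Differentiating $a_k(Y(s))=s$ gives $1\le2\chi(s)\|Y'(s)\|$. Since $a_k$ is strictly monotone along our trajectory, its length is at most

$$\int\frac{ds}{\chi(s)}\le2\int\|Y'(s)\|\,ds<\infty.$$

So the trajectory tends to some $Z_k\in M_{k-1}$ with $\epsilon a_k(Z_k)\le0$, and the iterates reach $Z_k$.

**Case 1: $Z_k$ has at least $k$ distinct entries.** Then $Z_k$ is $k$-regular. The flow runs for all time and $Z_k$ is a rest point, so $a_k(Z_k)=0$. Near $Z_k$ we have $|p_t|\le C\|\dot Z\|$, so $\frac d{dt}\log(z_{n+1}-z_n)$ is integrable for each $n$. All entries of $Z_k$ are therefore distinct, and the induction continues.

**Case 2: $Z_k$ has fewer than $k$ distinct entries.** Their number is at most $k-1\le K_N$. We claim that every other sorted $W\in M_{k-1}$ has $\epsilon a_k(W)<\epsilon a_k(Z_k)$. Since $\epsilon a_k(Z_k)\le0$, this makes $Z_k$ optimal and finishes the proof.

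Suppose instead that $\epsilon a_k(W)\ge\epsilon a_k(Z_k)$. Write $\zeta_n$ for the entries of $Z_k$ and $u_n=w_n-\zeta_n$. We first find indices $n_1<\dots<n_k$ with

$$\operatorname{sign}u_{n_l}=\epsilon(-1)^{k-l}.\tag{13}$$

Split the nonzero $u_n$ into $b$ maximal runs of constant sign. Both datasets are sorted, so if $n<n'$ and $u_nu_{n'}<0$, the open interval between $\zeta_n$ and $w_n$ lies to the left of the one for $n'$. Hence there is a polynomial $\pi$ of degree $b-1$ that has the sign of $u_n$ on the $n$th interval. Its leading coefficient has the sign of the last run, and

$$\sum_n\int_{\zeta_n}^{w_n}\pi(x)\,dx>0.$$

If $b<k$, this sum vanishes, because both datasets lie in $M_{k-1}$. So $b\ge k$. If $b=k$, the sum is a positive multiple of the leading coefficient times $a_k(W)-a_k(Z_k)$, so the last run has sign $\epsilon$. If $b>k$, we can choose $k$ consecutive runs ending with sign $\epsilon$. This proves (13).

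Now follow the points $y_l(t)=z_{n_l}(t)$ along the flow. On a group of equal entries of $Z_k$, the sequence $u_n$ is nondecreasing. So by (13), at most two of the $y_l$ share a limit, and such a pair $(l,l+1)$ has $\epsilon(-1)^{k-l-1}=1$. There is at least one pair, because $Z_k$ has fewer than $k$ distinct entries. For each pair put

$$d_l=y_{l+1}-y_l,\qquad\mu_l=\epsilon\prod_{i\ne l,l+1}(y_l-y_i)^{-1}.$$

Then $d_l\to0$, while $\mu_l$ tends to a positive limit and $|\dot\mu_l|\le C\|\dot Z\|$.

The leading coefficient of $-p_t'$ is its divided difference at $y_1,\dots,y_k$. Combining the two terms of each pair, we get

$$0<\epsilon\sum_{l=1}^k\frac{\dot y_l}{\prod_{i\ne l}(y_l-y_i)}=\sum_{\rm pairs}\mu_l\frac{\dot d_l}{d_l}+O(\|\dot Z\|).$$

So $J=\sum_{\rm pairs}\mu_l\log(1/d_l)$ satisfies $\dot J\le C\|\dot Z\|(1+J)$ near the end of the trajectory. The trajectory has finite length, so $J$ stays bounded by Gronwall's inequality. This contradicts $d_l\to0$. □

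The examples in section 3 also follow from (13). The dataset $(-\sqrt{N/2},0,\dots,0,\sqrt{N/2})$ lies in $M_3$ and has fourth moment $N/2$. It admits no sign pattern $(-,+,-,+)$, because $u_n$ is nondecreasing on its middle entries. It is therefore the unique sorted maximiser of the fourth moment on $M_3$, and so it is optimal when $3\le N\le6$.

## References

[1] L. A. Anderson and W. Gautschi. Optimal Chebyshev-type quadrature formulas. *Calcolo*, 12, 1975.

[2] V. I. Arnold. Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.*, 20, 1986.

[3] K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

[4] S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. In *ICLR*, 2025.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

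[6] M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. In *ICML*, 2006.

[7] M. Á. Carreira-Perpiñán. Generalised blurring mean-shift algorithms for nonparametric clustering. In *CVPR*, 2008.

[8] T.-L. Chen. On the convergence and consistency of the blurring mean-shift process. *Ann. Inst. Statist. Math.*, 67, 2015.

[9] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. PAMI*, 17(8):790–799, 1995.

[10] A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *ICLR*, 2023.

[11] P. Degond and F.-J. Mustieles. A deterministic approximation of diffusion equations using particles. *SIAM J. Sci. Stat. Comput.*, 11, 1990.

[12] M. Deng, H. Li, T. Li, Y. Du, and K. He. Generative modeling via drifting. arXiv:2602.04770, 2026.

[13] K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Info. Theory*, 21(1):32–40, 1975.

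[14] W. Gautschi. Nonexistence of Chebyshev-type quadratures on infinite intervals. *Math. Comp.*, 29, 1975.

[15] W. Gautschi and H. Yanagiwara. On Chebyshev-type quadratures. *Math. Comp.*, 28:125–134, 1974.

[16] A. B. Givental. Moments of random variables and the equivariant Morse lemma. *Russian Math. Surveys*, 42, 1987.

[17] T. Karvonen and S. Särkkä. Worst-case optimal approximation with increasingly flat Gaussian kernels. arXiv:1906.02096, 2019.

[18] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

[19] V. P. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. Roy. Soc. Edinburgh A*, 112, 1989.

[20] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48, 1998.

[21] Q. Liu. Stein variational gradient descent as gradient flow. In *NIPS*, 2017.

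[22] Q. Liu and D. Wang. Stein variational gradient descent as moment matching. In *NeurIPS*, 2018.

[23] P. Rabinowitz and N. Richter-Dyn. Chebyshev-type integration rules of minimum norm. *Math. Comp.*, 24:831–845, 1970.

[24] A. N. Tikhonov. Systems of differential equations containing small parameters in the derivatives. *Mat. Sbornik*, 31, 1952.

[25] R. M. Weber. The score-difference flow for implicit generative modeling. arXiv:2304.12906, 2023.

[26] R. Yamasaki and T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146, 2024.
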